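# A Nearly Tight Square-Root Lower Bound for Newton and Splitting Methods over Low-Dimensional Black-Box Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs whose cost and linear constraints are explicit and which also contain $N$ low-dimensional convex sets, accessed through an oracle. We count rounds of oracle queries and treat all other computation as free. For every $\eta>0$, we prove that $N^{1/2-\eta}$ rounds can be necessary to reach accuracy $1/N$. This holds for every randomized method, even if each round returns all derivatives of the projections, and of supplied self-concordant barriers, at $N^A$ points. The dimension of the sets depends only on $\eta$ and $A$. The hard problems have the staircase structure of optimal control and polynomially many explicit variables. It follows that the exponent $1/2$ in the $O(\sqrt\nu\log(1/\varepsilon))$ bound of Nesterov and Nemirovskii is optimal among all methods that access a body through its barrier. Conversely, for bounded feasible problems, $\sqrt N$ rounds of plain projections suffice, up to a factor polynomial in the set dimension and in logarithms of the data. No constraint qualification is needed.

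## 1. Introduction

Many problems in model predictive control and trajectory optimization have the following form.

**Problem 1:**
$$
\begin{array}{ll}
\underset{z}{\text{minimize}} & f(z)=\tfrac12 z^\top Pz+q^\top z\\
\text{subject to} & z\in\mathbb C:=\{z: H_Ez+g_E=0,\ H_Iz+g_I\ge 0\},\\
& x_v\in\mathbb D_v,\qquad v=1,\dots,N.
\end{array}
$$
Here $P$ is positive semidefinite, $x_1,\dots,x_N$ are disjoint groups of $b$ coordinates of $z$, and each $\mathbb D_v\subset\mathbb R^b$ is closed and convex. We call the problem a *staircase* problem if the variables are divided among time points, each group belongs to one time point, and each linear constraint involves at most two consecutive time points. Note that $N$ counts sets and not time points.

Splitting methods, such as the proportional-integral projected gradient (PIPG) method [24], use the sets only through projections. Their speed depends on conditioning. Interior-point methods use barriers for the sets. They are insensitive to conditioning, but their iteration bound grows as the square root of the barrier parameter [17]. This bound underlies execution-time certificates in predictive control [23].

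Luo, Yu, Fazel, and Açıkmeşe [14] proposed Newton-PIPG, which also evaluates the Jacobians of the projections and takes Newton steps on the PIPG fixed-point equation. They proved local quadratic convergence under regularity assumptions, and their experiments often need only a few Newton steps. They also observed a marked slowdown near infeasibility, and they left more general sets to future work.

These findings raise a global question. Each set is small, all sets are probed at once, and the coupling between them is known exactly. Can some combination of projections, derivatives, and linear algebra solve Problem 1 in a number of iterations that is nearly independent of both the conditioning and $N$?

Our main result is that none can, and that the correct exponent of $N$ is $1/2$. Fix $\eta>0$ and $A\ge1$. For $b=O(A/\eta^2)$, every method that makes at most $N^A$ queries per round needs more than $N^{1/2-\eta}$ rounds on some staircase problem, merely to become feasible within $1/N$ (Theorem 4.1). A query may return all local information about a projection and about a self-concordant barrier whose parameter is an absolute constant. The hard problems have $N^{O(A/\eta)}$ explicit variables.

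The same construction applies to interior-point theory. In the black-box model with a $\nu$-self-concordant barrier, $\nu^{1/2-\eta}$ rounds are necessary for any method, whether or not it follows a central path (Corollary 4.3).

We also give a matching method that uses one projection per set per round (Theorem 5.3). For bounded feasible problems and fixed $b$, it needs $\sqrt N$ rounds up to logarithmic factors, however close the problem is to infeasibility. Each of its steps solves an explicit convex subproblem.

### 1.1 Related Work

Analyses of Newton-accelerated splitting, including [14], mainly concern the local rate. Recent work removes regularity assumptions from such results [8]. Our bounds concern the entire run.

Lower bounds for interior-point methods are known for long-step methods [21], for short-step methods [18], and for methods that stay near a central path [7, 2]. They apply to explicit problems, but each restricts the method. We know of no earlier bound with exponent approaching $1/2$ for arbitrary methods with a barrier oracle.

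The closest unconditional bounds concern parallel convex optimization. Nemirovski [15] obtained exponent $1/3$ in the dimension, and Bubeck, Jiang, Lee, Li, and Sidford [4] obtained exponent $1/2$. These proofs hide random directions in a single high-dimensional function with a first-order oracle. In Problem 1 every hidden object has constant dimension, so there is no room for many nearly orthogonal directions. Our oracle also supplies a barrier.

Dong, Jiang, Lee, Padmanabhan, and Ye [9] showed that problems with $N$ small blocks can be solved with a nearly linear *total* number of oracle calls. Distributed versions appear in [10]. We determine how far the calls can be made simultaneously.

Several ingredients of our proofs are classical. The lower bound uses pointer chasing [19] and the fact that graphs of low-degree polynomials intersect rarely, as in Nisan–Wigderson designs. Encoding the past at several time scales is an idea from constructions of tree codes [20]. The upper bound adapts the robust path-following analysis of [6, 12] to the entropic barrier [3, 5], evaluated by sampling as in [1], with a proximal step as in [22].

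### 1.2 Road Map

Section 2 recalls barriers and defines the oracle model. Section 3 constructs the hard problems, and Section 4 proves the lower bounds. Section 5 gives the matching method. Section 6 describes the limits of the results.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_M=\langle h,Mh\rangle^{1/2}$, and $\pi_{\mathbb D}$ for the projection onto $\mathbb D$. The symbol $\preceq$ denotes the semidefinite order. The vector $x(z)=(x_1,\dots,x_N)$ collects the set-constrained coordinates of $z$, and $f^\star$ is the optimal value.

A point $z\in\mathbb C$ is *$\varepsilon$-feasible* if $\operatorname{dist}(x_v,\mathbb D_v)\le\varepsilon$ for all $v$. It is an *$\varepsilon$-solution* if also $f(z)\le f^\star+\varepsilon$. Two maps have the same *germ* at a point if they agree on a neighborhood of it.

## 2. Background

### 2.1 Self-Concordant Barriers

Let $\Phi$ be a $C^3$ function with positive definite Hessian on an open convex set, tending to $+\infty$ at the boundary. Put $\|h\|_x=\|h\|_{\nabla^2\Phi(x)}$. The function is *self-concordant* if $|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3$. It is a *$\nu$-barrier* if in addition $|D\Phi(x)[h]|\le\sqrt\nu\,\|h\|_x$.

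We use the following standard facts [16, Chapter 4]. Parameters add when barriers are added. The ellipsoid $\{x+h:\|h\|_x\le1\}$ lies in the closure of the domain. A $\nu$-barrier satisfies $\langle\nabla\Phi(x),y-x\rangle\le\nu$ for all $y$ in that closure. Finally, if $\sigma=\|h\|_x<1$, then
$$
\nabla^2\Phi(x+h)\succeq(1-\sigma)^2\nabla^2\Phi(x),\qquad
\|\nabla\Phi(x+h)-\nabla\Phi(x)-\nabla^2\Phi(x)h\|_{\nabla^2\Phi(x)^{-1}}\le\frac{\sigma^2}{1-\sigma}. \tag{2.1}
$$

For a convex body $\mathbb E\subset\mathbb R^b$, let $\Lambda(s)=\log\int_{\mathbb E}e^{\langle s,y\rangle}dy$. Its gradient $m(s)$ and Hessian $\Sigma(s)$ are the mean and covariance of the density proportional to $e^{\langle s,y\rangle}$ on $\mathbb E$.

**Theorem 2.1** ([3, 5]). *The function $\Lambda$ is self-concordant, and its convex conjugate is a $b$-barrier for $\mathbb E$.*

At $m(s)$ the conjugate has gradient $s$ and Hessian $\Sigma(s)^{-1}$. Hence
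$$
\|s\|_{\Sigma(s)}\le\sqrt b,\qquad \max_{y\in\mathbb E}\langle s,y-m(s)\rangle\le b,\qquad \|x-m(s)\|_{\Sigma(s)^{-1}}\le1\ \Rightarrow\ x\in\mathbb E. \tag{2.2}
$$

### 2.2 Rounds of Queries

For the lower bound, each set $\mathbb D_v$ comes with a barrier $\Phi_v$.

**Definition 2.2.** A *query* is a pair $(v,\zeta)$ with $\zeta\in\mathbb R^b$. The answer contains the germ of $\pi_{\mathbb D_v}$ at $\zeta$. It also says whether $\zeta\in\operatorname{int}\mathbb D_v$ and, if so, contains the germ of $\Phi_v$ at $\zeta$. A *method* knows $f$ and $\mathbb C$ and may be randomized. In each *round* it submits a batch of queries, chosen as an arbitrary function of the earlier answers.

A germ determines all derivatives that exist, as well as the generalized Jacobians. A PIPG iteration projects once onto each $\mathbb D_v$ and otherwise uses explicit data. The Newton step of [14] also uses the Jacobians of these projections. An iteration of Newton-PIPG, with its safeguard and a bounded line search, therefore takes $O(1)$ rounds. The same is true of an interior-point iteration based on the $\Phi_v$.

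## 3. A Hard Family of Staircase Problems

The sets at time $t$ will store a lookup table, and the only way to be feasible will be to follow the tables from one time point to the next. The difficulty is stability. A mixture of trajectories lies in the interior of a convex set, and this slack permits a wrong lookup. In a direct encoding the error grows by a large factor at each step, so the problem is hard only at exponentially small tolerances.

We therefore check each lookup in many sets, whose addresses depend on the trajectory. A wrong trajectory creates useful slack only in the sets it shares with the correct one. Section 3.1 shows that these are few.

Fix positive integers $d$ and $k$, and put $c=dk$. Let $K$ be a prime that is sufficiently large in terms of $d$ and $k$. Identify the field $\mathbb F$ of order $K$ with $\{0,\dots,K-1\}$, and set
$$
T=K^d,\qquad \mathbb S=\mathbb F^k,\qquad \Theta=\mathbb S^d .
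$$

### 3.1 Paths and Their Addresses

Write a time $t\in\{0,\dots,T-1\}$ in base $K$ as $(t_1,\dots,t_d)$, with the most significant digit first. A *level-$j$ interval*, for $0\le j\le d$, is a set of all times with prescribed $t_1,\dots,t_j$. Let $t[j]$ be the first time in the level-$j$ interval that contains $t$. In particular, $t[d]=t$.

A *path* is a sequence $\mathbf a=(a_0,\dots,a_T)$ in $\mathbb S$ with $a_0=0$. Its *state* at time $t$ is
$$
\theta_t=(a_{t[1]},\dots,a_{t[d]})\in\Theta .
$$
Since $(t+1)[j]$ equals $t[j]$ or $t+1$, there are explicit maps with $\theta_{t+1}=\operatorname{next}_t(\theta_t,a_{t+1})$.

For $\theta\in\Theta$ and $1\le j\le d$, let $Q^\theta_j$ be the polynomial over $\mathbb F$ whose coefficients are the $jk$ field elements in the first $j$ components of $\theta$. Put $Q^\theta_{d+1}=Q^\theta_d$. All these polynomials have degree less than $c$.

The sets of our problem are indexed by
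$$
v=(t_1,\dots,t_{d+2};\,w_1,\dots,w_{d+1})\in\mathbb F^{2d+3}.
$$
This index belongs to time $t=(t_1,\dots,t_d)$. The *address* of a state $\theta$ at time $t$ is
$$
G_t(\theta)=\{v\text{ belonging to time }t:\ w_j=Q_j^\theta(t_{j+1})\text{ for }j=1,\dots,d+1\}.
$$
It has $K^2$ elements, one for each pair $(t_{d+1},t_{d+2})$.

Fix a reference path $\mathbf a^\star$ with states $\theta^\star_t$. A path $\mathbf a$ *departs* at time $t$ if $\theta_t=\theta_t^\star$ and $a_{t+1}\ne a^\star_{t+1}$. Let $L(\mathbf a)$ be its number of departures. Every path other than $\mathbf a^\star$ departs just before its first wrong symbol, so it has $L(\mathbf a)\ge1$.

**Lemma 3.1.** *Every path satisfies*
$$
\sum_{t:\ \theta_t\ne\theta_t^\star}|G_t(\theta_t)\cap G_t(\theta^\star_t)|\le dKc^{d+1}L(\mathbf a).
$$

*Proof.* The first $j$ components of $\theta_t$ are constant on a level-$j$ interval. Call such an interval, with $j\ge1$, *marked* if $\theta_t$ and $\theta_t^\star$ agree there in their first $j-1$ components and differ in the $j$th. Every time with $\theta_t\neq\theta_t^\star$ lies in exactly one marked interval.

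We first show that a marked interval $I$ of level $j$ contributes at most $c^{d+1}$ to the sum. A common index is determined by the digits $t_{j+1},\dots,t_{d+2}$, which must satisfy
$$
Q_l^{\theta_t}(t_{l+1})=Q_l^{\theta_t^\star}(t_{l+1}),\qquad l=j,\dots,d+1.
$$
The two polynomials in equation $l$ are determined by $t_1,\dots,t_l$. They are distinct, because the $j$th components of the states differ throughout $I$. Choosing the digits in order thus leaves at most $c$ choices for each of at most $d+1$ digits.

Next we count the marked intervals. Let $I$ be marked of level $j$, and let $J\supset I$ be its parent of level $j-1$. The paths agree at time $\min J$. For $j=1$ this time is $0$, and for $j>1$ its symbol is the $(j-1)$st component of the state. The paths disagree at time $\min I$. Let $t+1\le\min I$ be the first time after $\min J$ at which they disagree. Then $t\in J$.

The first $j-1$ components of $\theta_t$ are correct because $I$ is marked. The others are symbols with indices in $[\min J,t]$, so they are correct too. Hence $\mathbf a$ departs at $t$, and the parent of every marked interval contains a departure.

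Each departure lies in $d$ intervals of levels $0,\dots,d-1$, and each of these has $K$ children. There are therefore at most $dKL(\mathbf a)$ marked intervals. ∎

The bound in Lemma 3.1 is of order $K$ per departure, even if the path stays wrong for $K^d$ steps. Each departure will be penalized in $K^2$ sets.

### 3.2 The Sets, Their Projections, and Their Barriers

Put
$$
\rho=K^{-1/6},\qquad \gamma=\rho^2/32,\qquad \xi=K^{-2d-3}.
$$
The cube $[0,(7c)^{-1/2}]^{7c}$ contains at least $(\rho\sqrt{7c})^{-7c}\ge K^c$ points of the lattice $\rho\mathbb Z^{7c}$. Lifting each point $g$ to $(g,\sqrt{1-\|g\|^2})$ gives unit vectors in $\mathbb R^{7c+1}$ at mutual distance at least $\rho$. From these, choose distinct vectors $e_\theta$ for $\theta\in\Theta$, and distinct vectors $e'_a$ for $a\in\mathbb S$. Two different vectors in either family have inner product at most $1-\rho^2/2$.

Let $b=14c+3$, and write $x=(\tau,y,u)\in\mathbb R\times\mathbb R^{7c+1}\times\mathbb R^{7c+1}$. Define
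$$
\mathbb B=\{x:\|y\|\le\tau,\ \|u\|\le\tau,\ \tau\le1\},\qquad X(\theta,a)=(1,e_\theta,e'_a)\in\mathbb B.
$$

An instance is specified by hidden tables $\Gamma_t:\Theta\to\mathbb S$ for $t=0,\dots,T-1$. They define the functions
$$
h_{t,\theta}(x)=\big(\tau-\langle e_\theta,y\rangle\big)-\gamma\big(\tau-\langle e'_{\Gamma_t(\theta)},u\rangle\big),\qquad g_{t,\theta}=h_{t,\theta}+\xi .
$$
Every index $v$ belonging to time $t$ receives the set
$$
\mathbb D_v=\mathbb D^t:=\{x\in\mathbb B:\ g_{t,\theta}(x)\ge0\text{ for all }\theta\in\Theta\}.
$$
The function $h_{t,\theta}$ is linear and $2$-Lipschitz. Direct substitution gives
$$
h_{t,\theta}(X(\theta',a))\ \begin{cases}=0,&\theta'=\theta,\ a=\Gamma_t(\theta),\\ \le-\gamma\rho^2/2,&\theta'=\theta,\ a\ne\Gamma_t(\theta),\\ \in[0,2],&\theta'\ne\theta.\end{cases} \tag{3.1}
$$
The last case uses $2\gamma\le\rho^2/2$.

Each hidden inequality acts only inside the cap
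$$
\mathbb U_\theta=\{x\in\mathbb B:\ \tau-\langle e_\theta,y\rangle\le4\gamma\tau-\xi\},
$$
which does not depend on the tables.

**Lemma 3.2.** *The caps are closed and pairwise disjoint, and $g_{t,\theta}>2\gamma\tau$ on $\mathbb B\setminus\mathbb U_\theta$.*

*Proof.* On $\mathbb B$ both brackets in $h_{t,\theta}$ lie in $[0,2\tau]$, which gives the last claim. If $x\in\mathbb U_\theta$, then $\tau>0$ and
$$
\|y/\tau-e_\theta\|^2\le2-2\langle e_\theta,y/\tau\rangle<8\gamma=\rho^2/4.
$$
This cannot hold for two different $\theta$. ∎

We now construct a barrier with the same locality. The function
$$
\Phi_0(x)=-\log(\tau^2-\|y\|^2)-\log(\tau^2-\|u\|^2)-\log(1-\tau)
$$
is a $5$-barrier for $\mathbb B$. Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(r)=-r$ for $r\le0$ and $\chi(r)=0$ for $r\ge\log2$. On $\operatorname{int}\mathbb D^t$, set
$$
\psi_{t,\theta}=\chi\big(\log g_{t,\theta}-\log(\gamma\tau)\big),\qquad \Phi^t=18\Big(\kappa\Phi_0+\sum_{\theta}\psi_{t,\theta}\Big).
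$$
By Lemma 3.2, $\psi_{t,\theta}$ vanishes outside $\mathbb U_\theta$. Near any point, at most one term of the sum is nonzero.

**Lemma 3.3.** *There are absolute constants $\kappa$ and $\nu_0$ such that $\Phi^t$ is a $\nu_0$-barrier for $\mathbb D^t$.*

*Proof.* The function $\chi$ is bounded below. Thus $\Phi^t$ tends to $+\infty$ at the boundary of $\mathbb B$ and wherever some $g_{t,\theta}$ tends to zero.

Fix $x\in\operatorname{int}\mathbb D^t$. Choose $\theta$ so that all other terms of the sum vanish near $x$, and write $g=g_{t,\theta}$. Let $\|\cdot\|_x$ be the local norm of $\Phi_0$. Its unit ball around $x$ lies in $\mathbb B$. Consequently, every affine function $\ell\ge0$ on $\mathbb B$ satisfies $|D\ell[h]|\le\ell(x)\|h\|_x$. Apply this to $\tau$ and to the two brackets in $h_{t,\theta}$. The first bracket is at most $g+2\gamma\tau$ and the second is at most $2\tau$, so
$$
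|D\tau[h]|\le\tau\|h\|_x,\qquad |Dg[h]|\le(g+4\gamma\tau)\|h\|_x. \tag{3.2}
$$

Near $x$, write $\Phi^t/18=\Phi_1+E$ as follows.

- If $g(x)<\gamma\tau$, take $\Phi_1=\kappa\Phi_0-\log g$ and $E=\log(\gamma\tau)$.
- If $g(x)\ge\gamma\tau$, take $\Phi_1=\kappa\Phi_0$ and $E=\psi_{t,\theta}$. In this case (3.2) gives $|Dg[h]|\le5g\|h\|_x$.

The first three derivatives of $\chi$ are bounded. In both cases the chain rule therefore gives $|D^iE(x)[h,\dots,h]|\le C_0\|h\|_x^i$ for $i=1,2,3$, with an absolute constant $C_0\ge2$.

Take $\kappa=C_0^2$. Then $\Phi_1$ is a $(5\kappa+1)$-barrier on its domain, and $M:=D^2\Phi_1(x)[h,h]\ge\kappa\|h\|_x^2$. At $x$ and in direction $h$, it follows that
$$
D^2(\Phi_1+E)\ge M/2,\qquad |D^3(\Phi_1+E)|\le3M^{3/2},\qquad |D(\Phi_1+E)|\le(\sqrt{5\kappa+1}+1)M^{1/2}.
$$
Since $3\cdot2^{3/2}/\sqrt{18}=2$, multiplication by $18$ gives a self-concordant barrier with $\nu_0=36(\sqrt{5\kappa+1}+1)^2$. ∎

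We give every index $v$ at time $t$ the barrier $\Phi_v=\Phi^t$.

**Lemma 3.4.** *For each $\zeta\in\mathbb R^b$ there is a state $\theta(\zeta)$, independent of the tables, such that the answer to any query $(v,\zeta)$ at time $t$ is determined by the single entry $\Gamma_t(\theta(\zeta))$.*

*Proof.* The caps are finitely many, closed, and disjoint, and $\pi_{\mathbb B}$ is continuous. Hence there are a state $\theta$ and a neighborhood $U$ of $\zeta$ such that $\pi_{\mathbb B}(U)$ meets no cap other than $\mathbb U_\theta$.

For $\zeta'\in U$, let $x'$ be the projection of $\zeta'$ onto $\mathbb B\cap\{g_{t,\theta}\ge0\}$. If $g_{t,\theta}(\pi_{\mathbb B}\zeta')\ge0$, then $x'=\pi_{\mathbb B}\zeta'$. Otherwise $g_{t,\theta}(x')=0$, so $x'\in\mathbb U_\theta$ by Lemma 3.2. In both cases $x'$ lies in no other cap, and so it satisfies all the other inequalities. Thus $x'=\pi_{\mathbb D^t}(\zeta')$, and the projection on $U$ depends only on $\Gamma_t(\theta)$.

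If $\zeta\notin\operatorname{int}\mathbb B$, then $\zeta\notin\operatorname{int}\mathbb D^t$. Otherwise $\pi_{\mathbb B}$ is the identity near $\zeta$, so a neighborhood of $\zeta$ avoids all other caps. Then $\zeta$ is interior exactly when $g_{t,\theta}(\zeta)>0$. In that case $\Phi^t=18(\kappa\Phi_0+\psi_{t,\theta})$ near $\zeta$. ∎

### 3.3 Linear Constraints and Stability

Introduce explicit variables $p_{t,\theta,a}\ge0$, and let $z=(x,p)$. Let $\mathbb C$ be defined by these sign constraints together with
$$
\begin{aligned}
&\sum_ap_{0,\theta,a}=\mathbf 1[\theta=0],\qquad
\sum_ap_{t+1,\theta',a}=\sum_{(\theta,a):\ \operatorname{next}_t(\theta,a)=\theta'}p_{t,\theta,a}\quad(t\le T-2),\\
&x_v=\sum_{\theta:\ v\in G_t(\theta)}\ \sum_a p_{t,\theta,a}X(\theta,a)\quad\text{for each }v\text{ belonging to time }t .
\end{aligned}
$$
These are staircase constraints, and they do not depend on the tables. We take $f(z)=\frac12\|z\|^2$.

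The vector $p$ is a unit flow in a layered network, so it decomposes into paths. Hence $\mathbb C$ is the convex hull of points $z^{\mathbf a}$, one for each path $\mathbf a$. The set-constrained coordinates of $z^{\mathbf a}$ at time $t$ are
$$
x_v^{\mathbf a}=\begin{cases}X(\theta_t,a_{t+1}),&v\in G_t(\theta_t),\\0,&\text{otherwise.}\end{cases}
$$
From now on, $\mathbf a^\star$ is the path that follows the tables: $a^\star_{t+1}=\Gamma_t(\theta^\star_t)$.

**Theorem 3.5.** *The point $z^{\mathbf a^\star}$ is feasible. Every $\xi$-feasible point satisfies $\sum_\theta p_{T-1,\theta,a^\star_T}>1/2$, and therefore determines $a_T^\star$.*

*Proof.* Feasibility follows from (3.1) and $0\in\mathbb D^t$. For the second claim, consider the linear function
$$
\Psi(x)=\sum_{t=0}^{T-1}\ \sum_{v\in G_t(\theta^\star_t)}h_{t,\theta_t^\star}(x_v).
$$
We evaluate it on a path using (3.1). A time with the correct state and the correct next symbol contributes zero. A departure contributes at most $-K^2\gamma\rho^2/2=-K^{4/3}/64$. A time with a wrong state contributes at most $2$ for each common index. By Lemma 3.1, for large $K$,
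$$
\Psi(x^{\mathbf a})\le\Big(-\frac{K^{4/3}}{64}+2dKc^{d+1}\Big)L(\mathbf a)\le-L(\mathbf a).
$$

Let $z$ be $\xi$-feasible. Write it as a convex combination of the points $z^{\mathbf a}$, and let $\omega$ be the total weight of the paths other than $\mathbf a^\star$. Then $\Psi(x)\le-\omega$.

On the other hand, $h_{t,\theta}\ge-\xi$ on $\mathbb D^t$, and $h_{t,\theta}$ is $2$-Lipschitz. Each of the $TK^2$ terms of $\Psi(x)$ is thus at least $-3\xi$. It follows that $\omega\le3TK^2\xi=3K^{-d-1}<1/2$. ∎

## 4. Lower Bounds on the Number of Rounds

**Theorem 4.1.** *Let $\eta\in(0,1/2)$, and let $A\ge1$ be an integer. There is a dimension $b=O(A/\eta^2)$ such that, for all sufficiently large $N$, some finite family of feasible staircase instances of Problem 1 has the following properties.*

1. *All instances have the same cost $\frac12\|z\|^2$ and the same polytope $\mathbb C$, with $N^{O(A/\eta)}$ variables and constraints.*
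2. *Each of the $N$ sets lies in the ball of radius $2$ in $\mathbb R^b$ and comes with a $\nu_0$-barrier, where $\nu_0$ is an absolute constant.*
3. *On a uniformly random instance, any method with at most $N^{1/2-\eta}$ rounds of at most $N^A$ queries returns a $(1/N)$-feasible point with probability at most $1/3$.*

*Proof.* Put $d=\lceil1/\eta\rceil$ and $k=A(2d+4)+d+1$, so that $b=14dk+3=O(A/\eta^2)$. Let $K$ be the largest prime with $K^{2d+3}\le N$. By Bertrand's postulate, $N<(2K)^{2d+3}\le K^{2d+4}$ for large $N$. Since
$$
\frac d{2d+3}=\frac12-\frac3{4d+6}>\frac12-\eta,
$$
we also have $N^{1/2-\eta}\le T-1$ for large $N$.

Take the instances of Section 3 over all choices of tables. Pad them to $N$ sets with copies of $\mathbb B$, with barrier $\Phi_0$, whose variables are fixed to zero. Properties 1 and 2 follow from the construction and Lemma 3.3.

By Lemma 3.4, a method can be simulated by a procedure that reads at most $N^A$ table entries in each of $T-1$ rounds. Since $1/N\le\xi$, Theorem 3.5 turns a successful output into the symbol $a_T^\star$. It remains to bound the probability that such a procedure finds $a^\star_T$. We extend the procedure arbitrarily to inconsistent sequences of answers, keeping its query limit.

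Uniformly random tables can be generated in two steps. First draw $a_1^\star,\dots,a_T^\star$ and tables $\Gamma'_0,\dots,\Gamma'_{T-1}$, all uniformly and independently. Then obtain $\Gamma_t$ from $\Gamma'_t$ by overwriting the entry at $\theta_t^\star$ with $a^\star_{t+1}$.

Consider a modified run. In round $r=1,\dots,T-1$, it answers from $\Gamma_t$ when $t<r$ and from $\Gamma'_t$ when $t\ge r$. In this run the queries of round $r$ depend only on the procedure's random choices, the tables $\Gamma'$, and $a^\star_1,\dots,a_{r-1}^\star$.

For $t\ge r$, the last component of $\theta_t^\star$ is $a_t^\star$, which is uniform and independent of these data. A query of round $r$ to such a table therefore hits $\theta_t^\star$ with probability at most $K^{-k}$. If no such hit occurs, the modified run coincides with the real run.

The output of the modified run is independent of $a_T^\star$. The real run thus succeeds with probability at most
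$$
(TN^A+1)K^{-k}\le2/K\le1/3. \qquad ∎
$$

**Remark 4.2.** Suppose an iterate lies within $1/N$ of the optimal solution. Its projection onto $\mathbb C$ is then $(1/N)$-feasible and costs no queries. Newton-PIPG therefore needs $\Omega(N^{1/2-\eta})$ iterations to reach this accuracy on some instance. No choice of step sizes, row scaling, waiting period, or regularization avoids this.

The explicit variables can be eliminated, which gives a statement in the standard model of interior-point theory.

**Corollary 4.3.** *Let $\eta\in(0,1/2)$, and let $A\ge1$ be an integer. For all sufficiently large $\nu$ there is a finite family of convex bodies $\mathbb X\subset\mathbb R^n$, with $n\le\nu$, each equipped with a $\nu$-barrier. The bodies contain a common known ball of radius $1/10$ and have diameter $O(\sqrt\nu)$. The minimum of the last coordinate over each body is zero.*

*Suppose a method receives the germ of the barrier at each queried interior point and the answer "outside" at every other point. With at most $\nu^{1/2-\eta}$ rounds of at most $\nu^A$ queries, it finds a point of a uniformly random $\mathbb X$ with last coordinate at most $1/\nu$ with probability at most $1/3$.*

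*Proof.* Apply Theorem 4.1 with parameters $\eta/2$ and $A+2$, and with $N=\lfloor(\nu-1)/(b+\nu_0)\rfloor$. Let $\mathbb C'=x(\mathbb C)\subset\mathbb B^N$, and define
$$
\mathbb Y=\{(x,\lambda):\operatorname{dist}(x,\mathbb C')\le\lambda\le4\sqrt N+2\},\qquad \mathbb X=\{(x,\lambda)\in\mathbb Y:\ x_v\in\mathbb D_v\text{ for all }v\}.
$$
The body $\mathbb Y$ is known, and it has a $(bN+1)$-barrier by Theorem 2.1. Adding $\sum_v\Phi_v(x_v)$ gives a $\nu$-barrier for $\mathbb X$.

The ball of radius $1/10$ around $(1/2,0,0)$ lies in $\mathbb B$ and avoids all caps. Moreover, $\operatorname{dist}(x,\mathbb C')\le4\sqrt N$ on $\mathbb B^N$. This gives the common ball, centered at height $\lambda=4\sqrt N+1$, and the diameter bound. The minimum of $\lambda$ is zero because the original instance is feasible.

One query to the new barrier can be answered by $N$ simultaneous queries to the sets. A point of $\mathbb X$ with $\lambda\le1/\nu\le1/N$ yields a $(1/N)$-feasible point: project $x$ onto $\mathbb C'$ and take any preimage in $\mathbb C$. For large $\nu$ we have $N\nu^A\le N^{A+2}$ and $\nu^{1/2-\eta}\le N^{1/2-\eta/2}$, so Theorem 4.1 applies. ∎

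Path following from the known ball solves these problems with $O(\sqrt\nu\log\nu)$ barrier queries [17]. Its exponent is therefore optimal, even among methods that use derivatives of all orders and polynomially many queries per iteration.

## 5. A Matching Method That Uses Only Projections

Projections allow us to estimate the entropic barrier of each set by sampling. A short-step analysis in the Euclidean norm would need accuracy about $N^{-1/2}$ in each set, which is too expensive. We instead control the largest error among the sets, following [6, 12], so that accuracy of order $1/\log N$ suffices. The symbols introduced in this section are independent of those in Section 3.

**Assumption 5.1.** Problem 1 is feasible. The sets $\mathbb C$ and $\mathbb D_v$ lie in balls of known radius $R\ge1$ around the origin, and $\max_{\mathbb C}f-\min_{\mathbb C}f\le V$ for a known $V\ge1$.

For $\varepsilon\in(0,1)$, let $\mathbb E_v$ be the closed $(\varepsilon/2)$-neighborhood of $\mathbb D_v$. It contains the ball of radius $\varepsilon/2$ around $\pi_{\mathbb D_v}(0)$ and lies in the ball of radius $2R$. One projection decides membership in it. Let $m_v$ and $\Sigma_v$ be its mean and covariance maps from Section 2.1.

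We use the following consequence of log-concave sampling [11, 13]. Given $s$ and $\delta,\beta\in(0,1/2)$, empirical moments provide $\bar m_v$ and $\bar\Sigma_v$ such that
$$
\|\bar m_v-m_v(s)\|_{\Sigma_v(s)^{-1}}\le\delta,\qquad(1-\delta)\Sigma_v(s)\preceq\bar\Sigma_v\preceq(1+\delta)\Sigma_v(s) \tag{5.1}
$$
with probability at least $1-\beta$. The number of membership tests is polynomial in $b$, $1/\delta$, $\log(1/\beta)$, $\log(2R/\varepsilon)$, and $\log(2+R\|s\|)$.

The explicit part of the problem is represented by
$$
\varphi(x)=\min_{z\in\mathbb C}\ f(z)+W\|x-x(z)\|,\qquad W=2(V+\varepsilon)/\varepsilon. \tag{5.2}
$$
This function is known, convex, and $W$-Lipschitz on $\mathbb R^{bN}$. Set
$$
\vartheta=\frac1{200},\qquad\lambda=\frac{10\log(4N)}\vartheta,\qquad\delta=\frac1{10\lambda}\le\frac\vartheta{100},\qquad h=\frac{\delta\vartheta}{4\sqrt{bN}} .
$$

**Algorithm 1.**

1. For each $v$, compute (5.1) at $s=0$ and set $x_v=\bar m_v$. Set $\mu=2RW/\delta$ and choose $s\in-\partial\varphi(x)/\mu$.
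2. While $\mu>\varepsilon/(2bN)$, do the following.
   - (a) Compute (5.1) at $s_v$ for all $v$ in parallel, and let $\bar\Sigma=\operatorname{blkdiag}(\bar\Sigma_v)$.
   - (b) Set $\bar r_v=\|x_v-\bar m_v\|_{\bar\Sigma_v^{-1}}$, $\ \bar\omega_v=e^{\lambda\bar r_v}$, $\ \kappa_v=\delta\bar\omega_v/\|\bar\omega\|$, and $w_v=\kappa_v(x_v-\bar m_v)$.
   - (c) Set $\mu^+=\mu/(1+h)$ and
$$
x^+=\arg\min_y\ \frac{\varphi(y)}{\mu^+}+\frac12\|y-x+\bar\Sigma s+w\|^2_{\bar\Sigma^{-1}},\qquad s^+=s+\bar\Sigma^{-1}(x^+-x+w).
$$
   - (d) Replace $(x,s,\mu)$ by $(x^+,s^+,\mu^+)$.
3. Return a minimizer $z$ in (5.2).

The optimality condition in step (c) preserves the inclusion $-\mu s\in\partial\varphi(x)$. We measure centrality by $r_v=\|x_v-m_v(s_v)\|_{\Sigma_v(s_v)^{-1}}$ and put $\omega_v=e^{\lambda r_v}$.

**Lemma 5.2.** *If all estimates satisfy (5.1), then $\sum_v\omega_v\le4Ne^{\lambda\vartheta/2}$ throughout Algorithm 1. In particular, $r_v\le\vartheta$ for all $v$.*

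*Proof.* The second claim follows from the first because $4N\le e^{\lambda\vartheta/2}$. Initially $\|s_v\|_{\Sigma_v(0)}\le2RW/\mu=\delta$. By (2.1) and (5.1), $r_v\le(2\delta+2\delta^2)/(1-\delta)\le\vartheta/2$, so the bound holds at the start.

Suppose it holds before a step. By (5.1), $|\bar r_v-r_v|\le2\delta$. Since $\lambda\delta=1/10$, this gives
$$
\frac23\,\frac{\delta\omega_v}{\|\omega\|}\le\kappa_v\le\frac32\,\frac{\delta\omega_v}{\|\omega\|},\qquad\|w\|_{\bar\Sigma^{-1}}\le\delta(\vartheta+2\delta). \tag{5.3}
$$

We first bound the size of the step. Write $\Delta s=s^+-s$ and $a=\Delta s-hs$. Then $x^+-x=\bar\Sigma a+h\bar\Sigma s-w$. Monotonicity of $\partial\varphi$ gives $\langle a,x^+-x\rangle\le0$, and hence
$$
\|a\|_{\bar\Sigma}\le\|w\|_{\bar\Sigma^{-1}}+h\|s\|_{\bar\Sigma}.
$$
By (2.2), $\|s\|_{\bar\Sigma}\le\sqrt{(1+\delta)bN}$. Abbreviate $\Sigma_v=\Sigma_v(s_v)$ and put $\sigma_v=\|\Delta s_v\|_{\Sigma_v}$. We obtain
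$$
\|\sigma\|\le(1-\delta)^{-1/2}\big(\|w\|_{\bar\Sigma^{-1}}+2h\|s\|_{\bar\Sigma}\big)\le2\delta\vartheta .
$$

Next we bound the new error in each set. The update gives
$$
\begin{aligned}
x_v^+-m_v(s_v^+)={}&(1-\kappa_v)\big(x_v-m_v(s_v)\big)+\kappa_v\big(\bar m_v-m_v(s_v)\big)+(\bar\Sigma_v-\Sigma_v)\Delta s_v\\
&-\big(m_v(s_v^+)-m_v(s_v)-\Sigma_v\Delta s_v\big).
\end{aligned}
$$
By (2.1) and (5.1), the $\Sigma_v^{-1}$-norm of this vector is at most $(1-\kappa_v)r_v+\kappa_v\delta+3\vartheta\sigma_v$, which is at most $2\vartheta$. Changing to the norm at $s_v^+$ costs a factor of at most $1+2\sigma_v$. Thus
$$
r_v^+\le r_v+\Delta_v,\qquad\Delta_v:=-\kappa_v(r_v-\delta)+7\vartheta\sigma_v .
$$
Here $\|\Delta\|\le\delta\vartheta+14\delta\vartheta^2\le2\delta\vartheta$, so $\lambda|\Delta_v|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and the Cauchy–Schwarz inequality, we get
$$
\sum_v\omega_v^+-\sum_v\omega_v\le\lambda\Big(-\sum_v\omega_v\kappa_v(r_v-\delta)+15\delta\vartheta^2\|\omega\|\Big). \tag{5.4}
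$$

Suppose that $\|\omega\|^2\ge2Ne^{\lambda\vartheta}$. Then the indices with $r_v\ge\vartheta/2$ carry at least half of $\|\omega\|^2$. By (5.3),
$$
\sum_v\omega_v\kappa_v(r_v-\delta)\ge\delta\|\omega\|\Big(\frac13\Big(\frac\vartheta2-\delta\Big)-\frac34\delta\Big)\ge0.15\,\delta\vartheta\|\omega\| .
$$
Since $15\vartheta=0.075$, the right side of (5.4) is negative, and the bound is preserved.

In the remaining case, $\sum_v\omega_v\le\sqrt N\|\omega\|<\sqrt2Ne^{\lambda\vartheta/2}$. Each $\omega_v$ grows by a factor of at most $e$, and $\sqrt2\,e<4$. ∎

**Theorem 5.3.** *Under Assumption 5.1, Algorithm 1 returns an $\varepsilon$-solution with probability at least $0.99$. It evaluates at most one projection per set in each round, and it uses*
$$
\sqrt N\cdot\operatorname{poly}\big(b,\log(2NRV/\varepsilon)\big)
$$
*rounds.*

*Proof.* The loop runs $O\big(h^{-1}\log(bNRW/(\delta\varepsilon))\big)$ times, and $\|s\|\le W/\mu\le4bNW/\varepsilon$ throughout. Choose $\beta$ to be $0.01$ divided by the total number of estimates. Then all estimates satisfy (5.1) with probability at least $0.99$. The $N$ samplers run simultaneously, which gives the stated number of rounds.

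By Lemma 5.2 and (2.2), the final point has $x_v\in\mathbb E_v$ for all $v$. Let $y=x(z^\star)$ for an optimal $z^\star$. Since $-\mu s\in\partial\varphi(x)$, another use of (2.2) gives
$$
\varphi(x)\le\varphi(y)+\mu\sum_v\langle s_v,y_v-x_v\rangle\le f^\star+\mu N(b+\vartheta\sqrt b)\le f^\star+\varepsilon .
$$
The returned point $z\in\mathbb C$ therefore satisfies $f(z)\le f^\star+\varepsilon$ and $W\|x-x(z)\|\le V+\varepsilon$. Hence $\|x-x(z)\|\le\varepsilon/2$, and $z$ is $\varepsilon$-feasible. ∎

For the instances of Theorem 4.1, $R$ and $V$ are polynomial in $N$ and $b$ is constant. At accuracy $1/N$, the number of rounds they require thus lies between $N^{1/2-\eta}$ and $\sqrt N\operatorname{polylog}N$.

## 6. Restrictions and Relaxation

Both bounds count oracle rounds. The lower bound does not apply when all sets are explicit, as with known balls, boxes, and second-order cones, because no queries are then needed. In particular, it does not bound the number of Newton systems needed for an explicit linear program. Likewise, step (c) of Algorithm 1 is a convex program, so Theorem 5.3 is not a bound on factorizations or running time.

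The dimension $b$ grows as $\eta$ decreases, and the size threshold in Theorem 4.1 is very large. We do not determine the exponent for any particular small $b$. The bound is stated in the number of black-box sets, or in $\nu$. The total number of variables in the staircase formulation is a higher power of $N$.

The hard instances have slightly fewer than $\sqrt N$ time points, each with slightly more than $\sqrt N$ sets. They force one round per time point. They say nothing about long horizons with a bounded number of variables per time point.

The barrier statements concern the barriers that we construct. Exact values of a different barrier, such as the universal barrier, could reveal more about the sets.

One restriction is easy to relax. The projection argument in Lemma 3.4 works for any inner product. Theorem 4.1 therefore remains valid if a method chooses a new metric for every projection, which covers variable-metric splitting.

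## 7. Conclusion and Future Work

For quadratic programs with $N$ black-box sets of bounded dimension, the worst-case exponent of $N$ in the number of rounds tends to $1/2$ as the dimension grows. Plain projections attain this exponent up to logarithmic factors. Jacobians, higher derivatives, the supplied barriers, and exact solution of the explicit subproblem do not improve it.

Two questions remain open. The first is the exact exponent for each fixed $b$. The second is whether the lower bound persists when the number of explicit variables is nearly linear in $N$.
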